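# HOW NONSMOOTH MUST A DISTANCE FUNCTION BE?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We measure the nonsmoothness of the distance from a point $p$ of a Riemannian manifold by the supremum of the angles between limiting subgradients at a common point other than $p$. Equivalently, this is the supremum of the angles at which two minimal geodesics from $p$ meet.

For every connected smooth manifold without boundary of dimension $N\ge2$ we find the minimum of this angle over all complete metrics. It is $0$ for $\mathbb R^N$. Otherwise it is $\arccos(-1/\kappa)$, where $\kappa$ is the largest integer such that the manifold can be built from a ball with handles of index at least $\kappa$. For closed manifolds with $N\neq4$, $\kappa$ is the degree of the first nontrivial homotopy group. We deduce a sharp sphere theorem with no curvature hypothesis, and show that the same constant is optimal for Lipschitz Lyapunov functions in any fixed metric.

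## 1. INTRODUCTION

This paper determines how large a jump the topology of a manifold forces on the gradient of a distance function.

Let $M$ be a complete connected Riemannian manifold of dimension $N\geq 2$, and let $\rho_p$ be the distance from a point $p$. This function is one of the motivating examples for the subdifferential calculus of Ledyaev and Zhu [11], who treat it as a generalized solution of the eikonal equation. Away from $p$ its limiting subgradients have norm one, so its nonsmoothness is measured by the angle

$$\Theta(\rho_p):=\sup\{\angle(\xi,\eta):\ \xi,\eta\in\partial\rho_p(m),\ m\ne p\}.$$

How small can this angle be made by a choice of the metric?

Take first a manifold that is not simply connected. The two halves of a shortest noncontractible loop at $p$ are minimal geodesics that meet head on. Thus $\Theta(\rho_p)=\pi$ for every metric.

As a second example take any closed manifold. At a point farthest from $p$, zero is a supergradient of $\rho_p$. By the representation of supergradients in [11, Theorem 4.6] and Carathéodory's theorem, zero is a convex combination of $N+1$ limiting subgradients. It follows that

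$$\Theta(\rho_p)\ge\arccos(-1/N).\tag{1.1}$$

A third example comes from control. The function $\rho_p$ is a control Lyapunov function for the system $\|\dot c\|\le1$, and $\Theta(\rho_p)$ measures the largest jump in direction of the time optimal feedback. Unless $M$ is diffeomorphic to $\mathbb R^N$, global stabilization requires nonsmooth Lyapunov functions and discontinuous feedback; see [2] and the introduction of [11]. This obstruction does not say how large the discontinuity is.

The answer is governed by one integer. Let $\kappa(M)$ be the supremum of those $k$ for which $M$ has a proper Morse function, bounded below, with one critical point of index $0$ and all other critical points of index at least $k$. We prove that, for $M$ not diffeomorphic to $\mathbb R^N$,

$$\min_{g\ \text{complete}}\Theta(\rho_p)=\arccos\Big(-\frac1{\kappa(M)}\Big).\tag{1.2}$$

The point $p$ is fixed here, and the optimal metric depends on it. For example, the minimum is $2\pi/3$ on every complex projective space and $\arccos(-1/4)$ on every quaternionic projective space. Among closed manifolds, equality in (1.1) is possible only on topological spheres.

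The closest earlier work is the critical point theory of distance functions begun by Grove and Shiohama [7] and surveyed in [6]. It asks whether zero lies in the convex hull of $\partial\rho_p(m)$, and it gives (1.1) whenever $M$ is not diffeomorphic to $\mathbb R^N$. Gershkovich and Rubinstein [4] and Itoh and Sakai [9] developed Morse theories for min-type functions and distance functions under nondegeneracy assumptions. There, a critical point with $k+1$ active branches has index at least $k$. This is the idea behind our lower bound, which we prove without nondegeneracy. A related use of opposite gradient directions at a mountain pass appears in Lewis and Pang [12]. Kondo and Tanaka [10] obtained sphere theorems of a different kind by smoothing Lipschitz maps that are nonsingular in the sense of Clarke.

The main part of the paper is the construction of a metric that attains the bound. Metrics with specially designed cut loci go back to Weinstein [16] and to Gluck and Singer [5]. Our problem requires control of the angles at every cut point, including the conjugate ones. We first write down a nonsmooth function and then choose a metric for which it solves the eikonal equation. We know of no earlier treatment of the extremal problem in (1.2).

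Section 2 fixes notation. In Section 3 we approximate Lipschitz functions by Morse functions with controlled indices and obtain the lower bound. Section 4 constructs the optimal metric. Section 5 contains applications to closed manifolds, to dimension four and to Lyapunov functions.

## 2. PRELIMINARIES AND NOTATION

Manifolds are $C^\infty$, Hausdorff and second countable, and metrics are $C^\infty$. Throughout, $M$ is a connected manifold without boundary of dimension $N\ge2$, and $p\in M$. A metric is used to identify vectors with covectors. Geodesics have unit speed. For differential topology we refer to [8, 13].

Let $f$ be locally Lipschitz. As in [11], the Fréchet subdifferential $\partial_Ff(m)$ consists of the differentials $dh(m)$ of $C^1$ functions $h$ for which $f-h$ has a local minimum at $m$. The limiting subdifferential $\partial f(m)$ consists of the limits of elements of $\partial_Ff(m_n)$ with $m_n\to m$. Its graph is closed in the cotangent bundle and is compact over compact sets.

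If $f$ is the minimum of finitely many smooth functions $\psi_i$, we call $i$ and $d\psi_i(m)$ *active* at $m$ when $\psi_i(m)=f(m)$. Every element of $\partial f(m)$ is then an active covector.

**Lemma 2.1.** *Let $M$ be complete and $m\neq p$. Then $\partial\rho_p(m)$ is the set of terminal velocities of minimal geodesics from $p$ to $m$.*

*Proof.* Let $\xi\in\partial_F\rho_p(m)$ and let $v$ be such a velocity. Then $\|\xi\|\le1$ because $\rho_p$ is $1$-Lipschitz, and moving back along the geodesic gives $\langle\xi,v\rangle\ge1$. Thus $\xi=v$. Limits of minimal geodesics are minimal, which proves one inclusion. For the other, $\rho_p$ is smooth near each interior point of a minimal geodesic, with gradient equal to the velocity. □

**Definition 2.2.** A *Lyapunov function at $p$* on a Riemannian manifold $M$ is a proper locally Lipschitz function $\varphi:M\to[0,\infty)$ that coincides with $\rho_p$ near $p$ and satisfies $0\notin\partial\varphi(m)$ for $m\ne p$. Its *angle* is

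$$\Theta(\varphi):=\sup\{\angle(\xi,\eta):\ \xi,\eta\in\partial\varphi(m),\ m\ne p\}.$$

For a complete metric, $\rho_p$ is a Lyapunov function.

The number $\kappa(M)$ defined in the introduction is at least $1$. Indeed, exhaust $M$ by compact connected submanifolds, starting with a ball, and cancel the critical points of index $0$ in each successive cobordism by [13, Theorem 8.1]. A proper Morse function whose only critical point is a minimum exists exactly when $M$ is diffeomorphic to $\mathbb R^N$. Hence $\kappa(M)=\infty$ in that case, and $\kappa(M)\le N$ otherwise. Put

$$\theta_k:=\arccos(-1/k)\quad(k=1,2,\dots),\qquad \theta_\infty:=0.$$

The numbers $\theta_1=\pi,\ \theta_2=2\pi/3,\dots$ decrease and exceed $\pi/2$.

We write $\operatorname{co}_kA$ for the set of convex combinations of at most $k$ elements of $A$. The following is the classical computation behind Jung's theorem.

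**Lemma 2.3.** *If zero is a convex combination of nonzero vectors $\xi_0,\dots,\xi_k$, $k\geq1$, then two of them make an angle at least $\theta_k$. If no angle exceeds $\theta_k$, then all the pairwise angles equal $\theta_k$.*

*Proof.* We may assume that the $\xi_i$ are unit vectors and that $\sum\alpha_i\xi_i=0$ with convex coefficients $\alpha_i$. With $c:=\min\langle\xi_i,\xi_l\rangle<0$ we have

$$0\ge\sum\alpha_i^2+c\Big(1-\sum\alpha_i^2\Big)\ge c+\frac{1-c}{k+1}.$$

Thus $c\le-1/k$. If $c=-1/k$, then all $\alpha_i$ equal $1/(k+1)$ and all products with $i\neq l$ equal $c$. □

## 3. MORSE APPROXIMATION OF LIPSCHITZ FUNCTIONS ON MANIFOLDS

### 3.1. A regularized minimum

We need a variant of the regularized maximum in [3, Chapter I] with an explicit Hessian estimate. Define

$$\gamma(t):=\exp\Big(t+1-\frac1{t+1}\Big)\quad(t>-1),\qquad\gamma(t):=0\quad(t\le-1).$$

This function is smooth and $\gamma(0)=1$. For $t>-1$ and $\omega=1/(t+1)$,

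$$\gamma'=(1+\omega^2)\gamma>0,\qquad\gamma''-\gamma'=\omega^2(1-\omega)^2\gamma\ge0.$$

Given finitely many smooth functions $u_i$ and numbers $\varepsilon_i>0$, their *regularized minimum* $F$ is the solution of

$$\sum_i\gamma\Big(\frac{F-u_i}{\varepsilon_i}\Big)=1.\tag{3.1}$$

It exists and is unique by monotonicity, and it is smooth by the implicit function theorem. We say that $i$ *contributes* at a point if $u_i<F+\varepsilon_i$ there. At every point some index contributes.

**Lemma 3.1.** *We have $F\le\min_iu_i$, and $F=u_i$ wherever $u_l\ge u_i+\varepsilon_l$ for all $l\ne i$. At each point there are convex coefficients $w_i$, positive only for contributing indices, such that in any local coordinates*

$$dF=\sum w_i\,du_i,\qquad D^2F\le\sum w_iD^2u_i-\sum\frac{w_i}{\varepsilon_i}(du_i-dF)\otimes(du_i-dF).\tag{3.2}$$

*Proof.* The first assertions follow from $\gamma(0)=1$. Take $w_i$ proportional to $\varepsilon_i^{-1}\gamma'((F-u_i)/\varepsilon_i)$. Differentiating (3.1) twice and using $\gamma''\ge\gamma'$ gives (3.2). □

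### 3.2. Control of the index

**Theorem 3.2.** *Let $f$ be locally Lipschitz on a manifold $U$ without boundary, and suppose that*

$$0\notin\operatorname{co}_{k+1}\partial f(x)\quad\text{for all }x\in U.$$

*Let $e$ be a positive continuous function, and let $\mathcal O\subset T^*U$ be an open neighborhood of the graph of $\partial f$, with fibers $\mathcal O_x$. Then there is a Morse function $F$ on $U$ such that $|F-f|<e$, $dF(x)\in\operatorname{co}\mathcal O_x$ for all $x$, and every critical point of $F$ has index at least $k+1$.*

*Proof.* Embed $U$ as a closed submanifold of a Euclidean space, and let $P_x$ be the orthogonal projection onto $T_xU$. Over each compact set, a sufficiently small neighborhood of the graph of $\partial f$ still satisfies the hypothesis, by compactness. Shrinking $\mathcal O$, we may therefore assume that

$$0\notin\operatorname{co}_{k+1}\mathcal O_x\quad\text{for all }x.\tag{3.3}$$

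*Step 1. Infimal convolution.* Choose a positive continuous function $L$ with $|f(x)-f(y)|\le L(y)|x-y|$ whenever $|x-y|\le1$. For a smooth function $\lambda>0$ with $L\lambda\le1/4$, put

$$u_y(x):=f(y)+\frac{|x-y|^2}{\lambda(y)},\qquad u(x):=\min_{y\in U,\ |x-y|\le1}u_y(x).$$

Since $u\le f$, every minimizer $y$ satisfies $|x-y|\le L(y)\lambda(y)\le1/4$. Consequently $u$ is continuous and $0\le f(x)-u(x)\le L(y)^2\lambda(y)$. The minimum condition gives

$$\xi:=\frac{2P_y(x-y)}{\lambda(y)}+\frac{|x-y|^2}{\lambda(y)^2}\,d\lambda(y)\in\partial_Ff(y).$$

As $du_y(x)=2P_x(x-y)/\lambda(y)$, we obtain

$$|du_y(x)-\xi|\le2L(y)\|P_x-P_y\|+L(y)^2|d\lambda(y)|.$$

Both $\lambda$ and $|d\lambda|$ can be made smaller than any given positive continuous function, by combining the members of a partition of unity with small positive coefficients. We may thus arrange that $|u-f|<e/4$, and that $du_y(x)\in\mathcal O$ for every $x$ and every minimizer $y$.

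By compactness there is then a positive continuous function $\delta<e/4$ such that

$$|x-y|\le1,\ \ u_y(x)<u(x)+2\delta(x)\quad\Longrightarrow\quad|x-y|<\tfrac12,\ \ du_y(x)\in\mathcal O.\tag{3.4}$$

*Step 2. Smoothing.* The open sets $\{x:|x-y|<1,\ u_y(x)<u(x)+\delta(x)\}$ cover $U$. Cover each compact shell $U\cap\{n\le|x|\le n+1\}$ by finitely many of them that meet it. This yields a locally finite family of points $y_i$. Put $u_i:=u_{y_i}$ and $U_i:=\{x\in U:|x-y_i|<1\}$, and take $0<\varepsilon_i<\inf_{U_i}\delta$.

Define $F(x)$ by (3.1), summing over those $i$ with $x\in U_i$. Then $|F-u|<\delta$, and every contributing index satisfies

$$u_i(x)<u(x)+\delta(x)+\varepsilon_i<u(x)+2\delta(x).\tag{3.5}$$

By (3.4), such an index has $|x-y_i|<1/2$ and $du_i(x)\in\mathcal O$. Near any point, $F$ is therefore the regularized minimum of a fixed finite family. Hence $F$ is smooth, $|F-f|<e/2$ and $dF(x)\in\operatorname{co}\mathcal O_x$.

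*Step 3. The index.* Let $K\subset U$ be compact. We claim that there is $\eta>0$ with the following property: if $\varepsilon_i<\eta$ for the finitely many $U_i$ meeting $K$, then $D^2F$ has at least $k+1$ negative eigenvalues at every critical point in $K$.

Otherwise there are $\eta_n\to0$, corresponding functions $F_n$, and critical points $x_n\to x$ with at most $k$ negative eigenvalues. We may assume that the coefficients $w_i^n$ of Lemma 3.1 at $x_n$ converge to $w_i$. Then $\sum w_i\,du_i(x)=0$. If $w_i>0$, the first inequality in (3.5) gives $u_i(x)\le u(x)+\delta(x)$, so $du_i(x)\in\mathcal O$. In a chart around $x$, (3.2) gives

$$D^2F_n(x_n)\le CI-\frac1{\eta_n}\sum w_i^n\,du_i(x_n)\otimes du_i(x_n),$$

with $C$ independent of $n$.

If the covectors $du_i(x)$ with $w_i>0$ spanned a space of dimension at least $k+1$, the right side would be negative definite on a fixed $(k+1)$-dimensional subspace for large $n$. So they span a space of dimension at most $k$. Carathéodory's theorem in that space contradicts (3.3), and the claim follows.

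Apply the claim to each shell. Since each $U_i$ meets finitely many shells, the $\varepsilon_i$ can be chosen to satisfy all the resulting requirements. The properties obtained for $F$ are open in the strong $C^2$ topology, in which Morse functions are dense [8]. A small perturbation of $F$ completes the proof. □

### 3.3. The lower bound

**Theorem 3.3.** *Suppose that $\kappa:=\kappa(M)<\infty$. For any Riemannian metric and any Lyapunov function $\varphi$ at $p$, there is $m\ne p$ with $0\in\operatorname{co}_{\kappa+1}\partial\varphi(m)$. Consequently*

$$\Theta(\varphi)\ge\theta_\kappa.$$

*If equality holds, then $\partial\varphi(m)$ contains $\kappa+1$ covectors whose directions form a regular simplex centered at zero.*

*Proof.* Suppose that there is no such $m$. Choose $r>0$ so that $\varphi=\rho_p$ on a normal ball of radius $4r$. Let $\partial_\rho$ be the radial field. Apply Theorem 3.2 on $M\setminus\{p\}$ with $k=\kappa$ and $e=1$, choosing $\mathcal O$ so that its elements over $\{r\le\rho_p\le3r\}$ are positive on $\partial_\rho$. Then $\partial_\rho F>0$ on this annulus. Adding a constant, we may assume that $F>0$.

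Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,r]$ and to $1$ on $[2r,\infty)$. Let $h$ be smooth, with $h(t)=t^2$ near $0$, $h'>0$ on $(0,3r)$, and $h$ constant on $[3r,\infty)$. The function

$$\chi(\rho_p)F+h(\rho_p)$$

is smooth, proper and bounded below on $M$. It has a nondegenerate minimum at $p$ and positive radial derivative for $0<\rho_p\le3r$. Elsewhere it differs from $F$ by a constant. Thus all its other critical points have index at least $\kappa+1$, contrary to the definition of $\kappa$. The remaining assertions follow from Lemma 2.3. □

## 4. DISTANCE FUNCTIONS WITH THE LEAST ANGLE

This section proves the main result.

**Theorem 4.1.** *Let $M$ be a connected smooth manifold without boundary of dimension $N\ge2$, and let $p\in M$. Every complete Riemannian metric on $M$ satisfies $\Theta(\rho_p)\ge\theta_{\kappa(M)}$, and some complete metric satisfies $\Theta(\rho_p)=\theta_{\kappa(M)}$.*

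We first treat one handle and then join the handles by long cylinders.

### 4.1. The eikonal equation near a handle

Let $W$ be a compact connected cobordism from $\partial_-W$ to $\partial_+W$, where $\partial_+W$ may be empty. Suppose that it carries a Morse function $f$ with exactly one critical point $o$, of index $j\ge2$. We call $W$ an *elementary cobordism of index $j$*.

Subtract a constant from $f$ and multiply it by a large one. We may then assume that $f^{-1}[-10,10]$ lies in the interior of $W$, and that a Morse chart at $o$ contains

$$Q:=\{(x,y)\in\mathbb R^j\times\mathbb R^{N-j}:|x|\le5,\ |y|\le6\},\qquad f=-|x|^2+|y|^2\ \text{ on }Q.$$

When $j=N$ the variable $y$ is absent. Put $X:=f^{-1}(-10,10)$. Let $E_x:=x\cdot\partial_x$ and $E_y:=y\cdot\partial_y$. Fix a vector field $V$ on $W$ with $V=E_y-E_x$ on $Q$ and $Vf>0$ off $o$.

Let $a_0,\dots,a_j\in\mathbb R^j$ be unit vectors with pairwise products $-1/j$. They are affinely independent and their sum is zero. Choose smooth functions $\sigma$ and $\beta$ as follows:

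- $\sigma(t)=0$ near $0$, $\sigma(t)=t$ for $t\ge1/100$, and $0\le\sigma(t)\le t$, $0\le\sigma'(t)\le2$ for $t\ge0$;
- $\beta$ is nondecreasing, $\beta(t)=t$ for $t\le1$, and $\beta(t)=2$ for $t\ge3$.

Below, $\sigma$ and $\sigma'$ are evaluated at $|x|^2$. On $X\cap Q$ define, for $i=0,\dots,j$,

$$\lambda_i:=10-|x-10a_i|,\qquad\ell_i:=\lambda_i+(|x|^2-\sigma)+\sigma|y|^2-1,\qquad\psi_i:=f+\beta(\ell_i).$$

On $X\cap Q$ we have $|y|<6$ and $\lambda_i\ge-|x|$. If $|x|\ge4$ there, then $|y|^2>6$ and $\ell_i>3$. Hence $\psi_i$ extends smoothly to $X$ by $\psi_i=f+2$ outside $Q$. Set

$$\psi_*:=f,\qquad\varphi:=\min\{\psi_*,\psi_0,\dots,\psi_j\}.$$

Since $\ell_i\ge-5$, we have $f-5\le\varphi\le f$. In particular $\{|\varphi|\le c\}$ is compact for $c<5$. At $o$ we have $\varphi=-1$, and the active indices are $0,\dots,j$.

**Lemma 4.2.** *At every point of $X\setminus\{o\}$ the active covectors are linearly independent and positive on $V$. Moreover, $X$ has a Riemannian metric in which all active covectors have norm one, and in which the product of two active covectors with different indices is*

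1. *equal to $-1/j$ at $o$;*
2. *greater than $-1/j$ at every other point;*
3. *equal to $9/10$ wherever $|\varphi+1|\ge1$.*

*Proof.* Consider a point other than $o$. If only $*$ is active, the first assertion is clear. Suppose that $i\ne*$ is active. Then the point lies in $Q$, $\ell_i\le0$, and $a_i\cdot x=\min_la_l\cdot x\le0$. Near the point,

$$\psi_i=\lambda_i-\sigma+(1+\sigma)|y|^2-1.$$

Put $R:=|x-10a_i|$ and $\nu:=-E_x\lambda_i=(|x|^2-10a_i\cdot x)/R$. Then

$$R\ge10,\qquad0\le\nu\le\frac{R^2-100}R\le2(R-10).\tag{4.1}$$

If $x\ne0$, then $R>10$ and $\nu>0$. Since $\sigma'|x|^2<1+\sigma$,

$$V\psi_i=\nu+2\sigma'|x|^2+2(1+\sigma-\sigma'|x|^2)|y|^2>0.$$

For the other active indices $l\ne*$,

$$d\psi_l-d\psi_i=d\lambda_l-d\lambda_i=\frac{10}R(a_l-a_i)\cdot dx.\tag{4.2}$$

These differences are linearly independent and vanish on $E_x$ and $E_y$. If $*$ is not active, independence follows from $V\psi_i>0$.

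If $*$ is active too, then $\ell_i=0$. This forces $|x|>1/10$, for otherwise $|y|^2<11$ and $\ell_i<0.01+0.11-1$. Thus $\ell_i=\lambda_i+A-1$ near the point, where $A:=|x|^2|y|^2$. At the point $A=R-9\ge1$, and $2A-\nu>0$ by (4.1). Therefore

$$\det\begin{pmatrix}E_xf&E_yf\\E_x\ell_i&E_y\ell_i\end{pmatrix}=\det\begin{pmatrix}-2|x|^2&2|y|^2\\2A-\nu&2A\end{pmatrix}<0.$$

Since $d\psi_i=df+d\ell_i$, this and (4.2) prove independence.

We construct the metric on the cotangent bundle. Each point $z\ne o$ has a neighborhood in which the differentials of the functions active at $z$ stay independent and no other index is active. There, choose a metric in which these differentials have norm one and pairwise products $9/10$. This is possible because the prescribed Gram matrix is positive definite.

On a small neighborhood of $o$ contained in $\{|\varphi+1|<1\}$, the index $*$ is inactive and $\psi_i=\lambda_i+|y|^2-1$ for $i=0,\dots,j$. There, use the Euclidean product of covectors divided by $1+4|y|^2$. Each $d\psi_i$ has norm one. By (4.2), two different active covectors have product

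$$\frac{1-(1+1/j)\,100/R^2+4|y|^2}{1+4|y|^2}.$$

This is at least $-1/j$, with equality only at $o$. Combining these inner products on $T^*X$ by a partition of unity gives the required metric. □

Fix this metric. The directional derivative $\varphi'(z;v)$ is the minimum of $\langle\xi,v\rangle$ over the active covectors $\xi$. Hence $\varphi$ is $1$-Lipschitz for the Riemannian distance of $X$.

Call a nonconstant unit speed curve $c$ *calibrated* if $\varphi(c(t))-t$ is constant. Such a curve minimizes length, so it is a geodesic.

**Lemma 4.3.** *The terminal velocity of a calibrated curve is an active covector, and only one index is active at its initial point. Every $z$ with $-3<\varphi(z)\le4$ is the endpoint of a calibrated curve starting on $\{\varphi=-3\}$.*

*Proof.* At the endpoint $\varphi'(c;-\dot c)=-1$, so some active covector equals $\dot c$. At the initial point $\varphi'(c;\dot c)=1$, so all of them equal $\dot c$. Different active indices have different covectors, which proves the first assertion.

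For $0<a<1$, minimize $\varphi+a\operatorname{dist}(z,\cdot)$ on the compact set $\{-3\le\varphi\le\varphi(z)\}$. A minimizer $w$ satisfies $\varphi(w)=-3$. Otherwise, moving from $w$ opposite to an active covector would decrease the function without leaving the set. Thus $a\operatorname{dist}(z,w)\le\varphi(z)+3$.

Letting $a\to1$, we obtain curves from $\{\varphi=-3\}$ to $z$ whose lengths tend to $\varphi(z)+3$. Since $\varphi$ is $1$-Lipschitz, they eventually lie in the compact set $\{|\varphi|\le9/2\}$. The Arzelà–Ascoli theorem gives a calibrated limit. □

### 4.2. Distance from the lower boundary

The level sets of $\varphi$ have corners, so we replace them by smooth hypersurfaces.

Given a metric on $W$ that is a product near the boundary, let $W^+$ be $W$ with the cylinder $\partial_+W\times[0,\infty)$ attached. Let $b$ be the distance from $\partial_-W$ in $W^+$. A *segment* to $z$ is a curve of length $b(z)$ from $\partial_-W$ to $z$.

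**Lemma 4.4.** *An elementary cobordism $W$ of index $j\ge2$ has a metric, a product near the boundary, and an interior point $o$ with the following properties.*

(i) *Two segments to a point $z\notin\partial_-W$ meet at an angle at most $\theta_j$, and strictly less than $\theta_j$ if $z\ne o$. There are only finitely many segments to $o$.*

(ii) *Each component $S$ of $\partial_+W$ contains a point $z_S$, reached by a unique segment, such that $b=\min_Sb$ on a neighborhood of $z_S$ in $S$.*

*Proof. Step 1. Smooth boundaries.* For $0<s<1/2$, let $\varphi_s$ be the regularized minimum of $\psi_*,\psi_0,\dots,\psi_j$ with all parameters equal to $s$. Then $\varphi-s\le\varphi_s\le\varphi$. By Lemma 3.1, if $s_n\to0$ and $z_n\to z$, every cluster point of $d\varphi_{s_n}(z_n)$ is a convex combination of the covectors active at $z$.

Consider the compact set $C:=\{2\le|\varphi|\le4\}$. Over $C$, such a convex combination has norm at most one, is positive on $V$, and has product at least $9/10>\cos(\pi/6)$ with each active covector. Hence, for small $s$,

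$$V\varphi_s>0,\qquad\angle(d\varphi_s,\xi)<\pi/6\quad\text{on }C,\text{ for every active }\xi.\tag{4.3}$$

Put $W_s:=\{|\varphi_s|\le3\}$ and $\Sigma_\pm:=\{\varphi_s=\pm3\}\subset C$. The function $\varphi$ increases strictly along nonconstant trajectories of $V$. By (4.3), each trajectory coming from $\partial_-W$ crosses $\Sigma_-$ exactly once, transversally, and no other trajectory meets $\Sigma_-$. The same holds for $\Sigma_+$ and the trajectories going to $\partial_+W$. Thus $W$ is obtained from $W_s$ by adding collars, and the two cobordisms are diffeomorphic.

*Step 2. Shortest paths in $W_s$.* Let $b_s$ be the intrinsic distance from $\Sigma_-$ in $W_s$. Then

$$\varphi+3-s\le b_s\le\varphi+3.\tag{4.4}$$

The first inequality holds because $\varphi\le-3+s$ on $\Sigma_-$. For the second, let $z\in W_s$. If $\varphi(z)=-3$, then $z\in\Sigma_-$. Otherwise take the calibrated curve of Lemma 4.3. It starts where $\varphi_s\le-3$. Along it, $\varphi_s$ increases in $C$ by (4.3), while $|\varphi_s|<3$ outside $C$. So a final arc of this curve joins $\Sigma_-$ to $z$ within $W_s$.

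By a *short arc* we mean a nonconstant geodesic in $W_s$ that starts on $\Sigma_-$ along the inner normal and whose length equals $b_s$ at its endpoint. We claim that for small $s$:

(A) every short arc ending in $\{\varphi\ge-2\}$ is calibrated and starts on $\{\varphi=-3\}$;

(B) any two short arcs with a common endpoint in $\{\varphi\le-2\}$ meet at an angle at most $\pi/2$.

To prove this, consider short arcs for parameters $s_n\to0$, running from $w_n$ to $z_n$. A subsequence converges, together with its velocities, to a geodesic from $w$ to $z$. We have $\varphi(w)=-3$, and by (4.4) its length is $\varphi(z)+3$. It is therefore calibrated, unless $\varphi(z)=-3$.

Suppose that $\varphi(z_n)\ge-2$. By Lemma 4.3 only one index is active at $w$. Hence $\varphi_{s_n}=\varphi$ on a fixed neighborhood of $w$ for large $n$, and $\varphi(w_n)=-3$. By (4.4) the arc from $w_n$ to $z_n$ is calibrated. This rules out a sequence of counterexamples to (A).

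Suppose that $\varphi(z_n)\le-2$. If $\varphi(z)>-3$, the limit of the terminal velocities is active at $z$. If $\varphi(z)=-3$, the lengths tend to zero, so this limit is also the limit of the initial velocities $d\varphi_{s_n}(w_n)/\|d\varphi_{s_n}(w_n)\|$. In either case it is a normalized convex combination of covectors active at $z$. Any two such combinations have product at least $9/10$. This rules out a sequence of counterexamples to (B).

Fix $s$ for which (4.3), (A) and (B) hold.

*Step 3. Product collars.* Outside $W_s$, near its boundary, the metric has the form $dt^2+h_t$, where $t$ is the outward normal distance. For some constant $K$ and small $t$ we have $-Kh_t\le\partial_th_t\le Kh_t$. Take a small $\delta>0$ with $e^{K\delta}\le2$. Choose a smooth function $\tau$ with $\tau(t)=t$ near $0$, $0\le\tau'\le1$, and $\tau$ constant for $t\ge\delta$. Attach to $W_s$ the collars $\Sigma_\pm\times[0,2\delta]$ with the metric $dt^2+h_{\tau(t)}$. Identify the result with $W$.

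A segment crosses the lower collar along a line normal to its levels. It then follows a short arc until it ends or first reaches $\Sigma_+$. If it reaches $\Sigma_+$, its angle with the outer normal is less than $\pi/6$, by (A), Lemma 4.3 and (4.3).

Beyond that point, put $E:=1-\dot t^{\,2}$, so that initially $E<1/4$. As long as $\dot t>0$, the geodesic equation gives $|dE/dt|\le KE$ for $t\le\delta$ and $dE/dt=0$ for $t\ge\delta$. Hence $E\le1/2$. The segment never returns to $W_s$, and its angle with $\partial_t$ remains at most $\pi/4$.

It follows that segments meeting beyond $\Sigma_+$ make an angle at most $\pi/2<\theta_j$. In the lower collar segments are unique. In $W_s$ the angle bounds in (i) follow from (A), (B) and Lemmas 4.2 and 4.3. A segment is determined by its terminal velocity, so at most $j+1$ segments end at $o$. This proves (i).

*Step 4. The upper boundary.* By (A) and Step 3, the distance from $\Sigma_-$ to a point of $\Sigma_+$ is $\varphi+3\ge6$. The quadric $-|x|^2+|y|^2=3$ has no compact component, so each component of $f^{-1}(3)$ contains a point $z\notin Q$. Near $z$ only $*$ is active and $\varphi_s=\varphi=f$. Thus $z\in\Sigma_+$, a unique segment ends at $z$, and the distance equals $6$ on a neighborhood of $z$ in $\Sigma_+$.

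The flow of $V$ identifies $f^{-1}(3)$ with $\Sigma_+$ and this identification fixes $z$. Every component of $\Sigma_+$ therefore contains such a point. Crossing the upper collar takes length at least $2\delta$, with equality only along normal lines. So the points $z_S:=(z,2\delta)$ satisfy (ii). □

For a product cobordism, any product metric has unique segments and satisfies (ii). In that case no point $o$ is needed.

### 4.3. Joining the handles

A wave front that travels along a long cylinder becomes almost flat. This alone would give Theorem 4.1 up to an arbitrarily small error. To remove the error we keep a part of the front exactly flat and direct that part at the next critical point.

Fix an integer $k\ge2$. Consider a connected Riemannian manifold $Y$ that consists of a compact core, with $p$ in its interior, and finitely many ends isometric to products $\Sigma\times[0,\infty)$, with $\Sigma$ closed and connected. Call $Y$ *admissible* if

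- $\Theta(\rho_p)\le\theta_k$;
- for each end, $\rho_p(\cdot,0)$ equals its minimum over $\Sigma$ on some nonempty open set $O\subset\Sigma$.

**Lemma 4.5.** *Let $Y$ be admissible and let $\Sigma\times[0,\infty)$ be one of its ends. Let $W$ be a connected product cobordism or an elementary cobordism of index $j\ge k$, with a given identification $\partial_-W=\Sigma$. For all large $L$, the manifold obtained by replacing $\Sigma\times[L,\infty)$ with $W^+$ has an admissible metric that agrees with the metric of $Y$ on the retained part.*

*Proof.* Let $D:=\operatorname{diam}\Sigma$ and $c:=\min_\Sigma\rho_p(\cdot,0)$. In $Y$,

$$c+L\le\rho_p(z,L)\le c+L+\varepsilon_L,\qquad\varepsilon_L:=\sqrt{L^2+D^2}-L,\tag{4.5}$$

with equality on the left for $z\in O$. Note that $\varepsilon_L\to0$.

Give $W$ the metric of Lemma 4.4, or a product metric. The segments to $o$ and to the points $z_S$ have finitely many initial points. Since $\Sigma$ is connected, we can change the identification $\partial_-W=\Sigma$ by an isotopy so that all these points lie in $O$.

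Attach below $W$ a collar with a metric $dt^2+h_t$, where $h_t$ passes from the metric of $\Sigma$ to that of $\partial_-W$. Take $h_t$ constant on an initial interval of length $2D$ and near the other end. Segments cross this collar along normal lines, so (i) and (ii) are preserved. These changes do not affect the diffeomorphism type of the gluing, and we keep the name $W$. Its metric is now fixed, independently of $L$. Let $Y_L$ be the glued Riemannian manifold.

Let $\Omega$ be the set of points of $W^+$ all of whose segments start in $O$. Limits of segments are segments, so $\Omega$ is open. It contains $o$ and the points $z_S$. We estimate the angles in $Y_L$ in four regions.

*The old part, up to height $L+D$.* In either $Y$ or $Y_L$, an excursion of a minimal geodesic beyond $\Sigma\times\{L+D\}$ has both endpoints on this cross section. Its length is therefore at most $D$, and it stays in the cylinder common to the two manifolds. Thus the distances and minimal geodesics from $p$ to points of this region are unchanged. In particular, the old ends remain admissible and (4.5) holds in $Y_L$.

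For $z\in W^+$ it follows that

$$c+L+b(z)\le\rho_p(z)\le c+L+b(z)+\varepsilon_L,\tag{4.6}$$

with equality on the left for $z\in\Omega$. The *final arc* of a minimal geodesic from $p$ to $z$ is its part after its last visit to $\partial_-W$. By (4.5) and (4.6), its length lies between $b(z)$ and $b(z)+\varepsilon_L$.

*Points of $\Omega$ with $b\geq D$.* Here every final arc has length $b(z)$ and so is a segment. The angles are at most $\theta_k$, by (i).

*The far parts of the new ends.* Let $T$ bound the diameters of the components of $\partial_+W$. Consider a minimal geodesic to a point of height $t\ge T$ in a new end. After its last visit to $\partial_+W$, it is a shortest path in a product cylinder. Its angle with the axis is at most $\arctan(T/t)\le\pi/4$. Two such geodesics meet at an angle at most $\pi/2$.

*The remaining points.* These lie in the compact set $Z$ of points of $W^+\setminus\Omega$ that satisfy $b\ge D$ and have height at most $T$ if they belong to a new end. Suppose that for some $L_n\to\infty$, two minimal geodesics meet at $z_n\in Z$ at an angle greater than $\theta_k$. Along a subsequence, their final arcs converge to two segments that meet at a point of $Z$ at an angle at least $\theta_k$. This is impossible for a product. For an elementary cobordism it contradicts (i), since $o\notin Z$ and $\theta_k\ge\theta_j$.

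Thus $\Theta(\rho_p)\le\theta_k$ in $Y_L$ for all large $L$. Finally, let $S$ be a component of $\partial_+W$. By (4.6), $\rho_p\ge c+L+\min_Sb$ on $S$. Equality holds near $z_S$, by (ii) and because $z_S\in\Omega$. Hence $Y_L$ is admissible. □

*Proof of Theorem 4.1.* If $\kappa(M)=\infty$, use the Euclidean metric. Otherwise the lower bound is Theorem 3.3. If $\kappa(M)=1$, every complete metric attains it, since no angle exceeds $\pi$.

Let $2\le k:=\kappa(M)<\infty$. Take a Morse function $f$ realizing $\kappa(M)$, perturbed to have distinct critical values. Choose regular values $c_0<c_1<\cdots\to\infty$ such that $\{f\le c_0\}$ is a ball around the minimum and each $f^{-1}[c_n,c_{n+1}]$ contains at most one critical point.

Each component $W$ of one of these sets is a product or an elementary cobordism of index at least $k$. Its lower boundary is nonempty. It is also connected, because a handle of index at least two has a connected attaching sphere. List these components in order of increasing $n$. Then $M$ is built from the ball by attaching them in turn, each along one boundary component.

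Begin with a rotationally symmetric metric on $\mathbb R^N$ having a cylindrical end, with $p$ at the center. This manifold is admissible. Attach the listed components successively by Lemma 4.5. If $M$ is compact, the process stops and yields the required metric.

If $M$ is not compact, choose $L$ at the $r$-th step so large that the closed ball of radius $r$ about $p$ is unchanged. Every ball about $p$ then stabilizes. It is eventually contained in a core, since a component is eventually attached to every end. The union of the cores is diffeomorphic to $M$, because we have only inserted collars. Its metric is complete and satisfies $\Theta(\rho_p)\le\theta_k$.

In both cases, a diffeomorphism of $M$ moves the center to the prescribed point $p$. □

## 5. APPLICATIONS

### 5.1. Closed manifolds

Outside dimension four, the least angle of a closed manifold is a homotopy invariant.

**Theorem 5.1.** *Let $M$ be a closed connected manifold of dimension $N\ge2$, $N\ne4$, and let $k\ge1$ be the least integer with $\pi_k(M)\ne0$. Then*

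$$\min_g\Theta(\rho_p)=\arccos(-1/k).$$

*Proof.* We show that $\kappa(M)=k$. By Morse theory $M$ is $(\kappa(M)-1)$-connected, so $\kappa(M)\le k$. This settles the case $k=1$. Let $k\ge2$.

For $N=2$ and $N=3$, $M$ is the standard sphere, by the classification of surfaces and Perelman's theorem [14].

For $N=5$, critical points of index $1$ can be traded for points of index $3$ [13, Theorem 8.1], which settles $k=2$. If $k\ge3$, then $M$ is a homotopy $5$-sphere and hence is diffeomorphic to $S^5$ [13, Section 9].

For $N\ge6$, Smale's theorem [15, Theorem 6.1] gives a Morse function on the simply connected manifold $M$ with exactly $b_i+t_i+t_{i-1}$ critical points of index $i$. Here $b_i$ is the rank of $H_i(M;\mathbb Z)$ and $t_i$ is the least number of generators of its torsion subgroup. This count is $1$ for $i=0$ and $0$ for $0<i<k$. □

In particular, every simply connected closed manifold of dimension $N\geq2$, $N\neq4$, has a metric in which no two minimal geodesics from $p$ meet at an angle greater than $2\pi/3$.

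### 5.2. Dimension four and a sphere theorem

By Theorem 4.1, a closed connected $4$-manifold has a metric with $\Theta(\rho_p)<\pi$ exactly when it has a handle decomposition without $1$-handles. At the next threshold the smooth structure is determined.

**Theorem 5.2.** *Let $M$ be a complete connected Riemannian $4$-manifold with $\Theta(\rho_p)<2\pi/3$ for some $p$. If $M$ is closed, it is diffeomorphic to $S^4$. If $M$ has exactly one end, it is diffeomorphic to the standard $\mathbb R^4$.*

*Proof.* We have $\kappa(M)\ge3$. Decompose $M$ as in the proof of Theorem 4.1, with handles of index $3$ and $4$ only.

Any connected union of the initial ball and finitely many of the cobordisms is $S^4$ with finitely many disjoint open balls removed. This follows by induction. A $3$-handle is attached along a smooth $2$-sphere in a boundary $3$-sphere. That sphere is standard by Alexander's theorem, so the handle divides one removed ball into two. A $4$-handle fills a removed ball in the standard way, since every diffeomorphism of $S^3$ extends over the $4$-ball [1]. This proves the closed case.

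Suppose that $M$ has one end. For each $n$, exactly one component of $\{f\ge c_n\}$ is noncompact. Its boundary is connected, because each cobordism is attached along one boundary component. The complement of its interior is therefore a smooth closed $4$-ball. These balls exhaust $M$, each lying in the interior of the next. By the disk theorem [8], the region between consecutive balls is a product. Hence $M$ is diffeomorphic to $\mathbb R^4$. □

Thus the least angle depends on the smooth structure. It is $0$ on the standard $\mathbb R^4$ and at least $2\pi/3$ on every exotic $\mathbb R^4$.

**Corollary 5.3 (Sphere theorem).** *Let $M$ be a closed connected Riemannian manifold of dimension $N\ge2$. Suppose that, for some $p$, any two minimal geodesics from $p$ to a common point meet there at an angle less than*

$$\arccos\Big(-\frac1{\lfloor N/2\rfloor}\Big).$$

*Then $M$ is homeomorphic to $S^N$. In every dimension $N\ge2$ the conclusion fails if equality is allowed.*

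*Proof.* By Theorem 3.3 and Lemmas 2.1 and 2.3, some two minimal geodesics meet at an angle at least $\theta_{\kappa(M)}$. Hence $\kappa(M)>\lfloor N/2\rfloor$.

If $N=4$, apply Theorem 5.2 to an optimal metric. Otherwise $M$ is $\lfloor N/2\rfloor$-connected, so it is a homotopy sphere by Poincaré duality. The proof of Theorem 5.1 gives $\kappa(M)=N$. Thus $M$ is a union of two balls along their boundaries and is homeomorphic to $S^N$.

For the last assertion, $S^{\lfloor N/2\rfloor}\times S^{\lceil N/2\rceil}$ has $\kappa=\lfloor N/2\rfloor$, and Theorem 4.1 applies. □

### 5.3. Lyapunov functions for a fixed metric

We return to the control system $\|\dot c\|\le1$. Here the metric is given, and the Lyapunov function may be chosen. The optimal angle is the same.

**Theorem 5.4.** *Let $M$ be a connected Riemannian manifold without boundary of dimension $N\ge2$. The minimum of $\Theta(\varphi)$ over all Lyapunov functions at $p$, in the sense of Definition 2.2, is $\theta_{\kappa(M)}$.*

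*Proof.* By Theorem 3.3 it suffices to construct $\varphi$ with $\Theta(\varphi)\le\theta_{\kappa(M)}$. Take a Morse function $f$ realizing $\kappa(M)$, with minimum value $0$. Compose it with a diffeomorphism so that the minimum is at $p$. By the disk theorem, we may also assume that near each critical point some Morse coordinates are normal coordinates of the metric. Then $f=\rho_p^2$ near $p$. After an increasing reparametrization of its small values, $f=\rho_p$ near $p$. If $\kappa(M)=\infty$, take $\varphi=f$.

Otherwise we modify $f$ in disjoint small balls around its other critical points. Consider one of index $j\ge\kappa(M)$, with coordinates $z=(x,y)$. Let $a_0,\dots,a_j\in\mathbb R^j$ be unit vectors with pairwise products $-1/j$. Let $\chi\ge0$ be a cutoff function supported in the ball and equal to $1$ on a smaller open ball $B$ about the critical point. Put

$$\varphi:=f+\delta\chi\mu,\qquad\mu(x):=\min_ia_i\cdot x.$$

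This is the minimum of the smooth functions $f+\delta\chi\,a_i\cdot x$. On $\operatorname{supp}\chi\setminus B$ we have $df\ne0$. So for small $\delta>0$ the active covectors there are nonzero and make angles at most $\pi/2$.

In $B$ the active covectors are $\xi_i=(\delta a_i-2x,\,2y)$ with $a_i\cdot x=\mu\le0$. Their Euclidean products are

$$\xi_i\cdot\xi_l=\delta^2a_i\cdot a_l+q,\qquad q:=4|z|^2-4\delta\mu\ge4|z|^2.$$

Because the coordinates are normal, the Riemannian products differ from these by at most $C|z|^2(\delta^2+q)$. This is at most $q$ when the ball and $\delta$ are small. Hence $\|\xi_i\|\ge\delta$ and $\langle\xi_i,\xi_l\rangle\ge-\delta^2/j$. All angles in $B$ are therefore at most $\theta_j\le\theta_{\kappa(M)}$.

Taking each $\delta$ small enough also ensures that $\varphi\ge f/2$. Thus $\varphi$ is a Lyapunov function with the required angle. □
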